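# ROUNDS AND QUERIES IN CERTIFIED DISTILLATION: ENVELOPE CAPACITY AND THE VALUE OF ON-POLICY DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose a student class contains a policy close to the teacher at every history, and every policy that close is safe. We determine how much supervision is needed to learn a safe student. With horizon $H$, a class of $2^n$ policies, and $r=o(H/\log H)$ rounds of data collection, the minimax number of labeled trajectories is $n\exp((C+o(1))H/r)$. Here $C$ is the Shannon capacity of the per-token tolerance, equal to $\delta$ for a KL radius $\delta$. The lower bound covers every learner, even with exact teacher conditionals and chosen queries. Polynomial supervision is therefore possible exactly when $r=\Omega(H/\log H)$. For logit tolerances, one round suffices once the task's safety margin reaches twice the approximation error, and this factor is sharp. If one-way functions exist and the student must have polynomial size, no constant margin removes the barrier. Finally, we characterize static certificates for bounded-size classes up to universal constants. Their exponent interpolates between capacity and routing entropy.

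## 1 INTRODUCTION

A student that differs slightly from its teacher at each token eventually writes prefixes that the teacher would almost never produce. On-policy distillation responds by labeling student rollouts, refitting, and repeating (Ross et al., 2011; Agarwal et al., 2024). Each repetition needs a new batch of teacher labels. How many repetitions are necessary, and how much data can replace one?

Anonymous (2026) gives a natural setting for this question. A local envelope restricts the student at each history, and a certificate bounds the risk of every policy inside the envelopes. In a biased-routing model, they show that the number of supervised contexts grows with routing entropy. They point out that this is not a query lower bound for a neural student, because their certificate ranges over policies that need not generalize at all.

Existing learning theory leaves the question open. When the class contains the teacher, offline cloning is already minimax optimal (Foster et al., 2024). With a noisy expert, offline learning can be exponentially worse than fully online learning (Sriraman et al., 2026). We study exact labels, a class with small pointwise approximation error, and the range between these two protocols.

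There are three results. The main one is an exact exponent for the tradeoff between rounds and queries. It is governed by the information a policy can transmit while staying inside its envelope. The second determines when a larger safety margin can replace interaction. The third treats static certificates and shows that the routing-entropy law describes students large enough to memorize their supervision.

## 2 WHAT A LEARNER MUST MATCH

A prompt $\xi$ is drawn from a known distribution on a finite set. A policy $q$ then emits $H$ actions from a finite alphabet $\mathcal A$, using a conditional $q_h$ at each history $h$. A *task* consists of a teacher $p$ with full-support conditionals and a terminal failure label $y\in[0,1]$. Risk is $R(q)=\mathbb E_q y$. Logarithms are natural unless marked, and $\mathsf h$ denotes entropy.

We use the two tolerance rules of Anonymous (2026), KL balls and logit boxes:

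$$K(p)=\{q:D(q\|p)\le\delta\},\qquad K_\gamma(p)=\{\operatorname{softmax}(\log p+s):\|s\|_\infty\le\gamma\}.$$

Here $0<\delta<\log|\mathcal A|$ and $\gamma>0$. We write $K$ for either rule. A policy is *compliant* if $q_h\in K(p_h)$ at every history. The fully supervised certificate is $\mathcal R=\sup\{R(q):q\text{ compliant}\}$.

Let the *escape probability* $e(q)$ be the chance that a rollout of $q$ visits a history where $q$ violates its envelope. *Repairing* $q$ means replacing each violating conditional by a compliant one. This preserves the probability of every trajectory without a violation, so

$$R(q)\le\mathcal R+e(q).\tag{1}$$

**Queries and rounds.** A query specifies a prompt and a randomized rule for generating one trajectory. At each step the rule sees the teacher's full conditional, called the *label*, and chooses an action. It may use everything seen earlier in that query. Teacher rollouts, student rollouts, chosen prefixes, and mixtures of these are special cases. A *round* is a batch of queries, all specified before any is run.

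The learner knows the tolerance and a class $\mathcal Q$ of at most $2^n$ policies, one of which is compliant. It knows neither $p$ nor $y$. It has unlimited computation and may output any policy $\hat q$. Let $N^*(H,r,n,\varepsilon)$ be the least $N$ such that, for every prompt distribution and class, some learner with $r$ rounds and at most $N$ queries guarantees

$$\mathbb E R(\hat q)\le\mathcal R+\varepsilon$$

on every task for which the class has a compliant member.

**Capacity.** For a compact set $K$ of distributions, define

$$C(K)=\min_\nu\max_{q\in K}D(q\|\nu),\qquad C=\sup_p C(K(p)).\tag{2}$$

We use the redundancy–capacity theorem (Gallager, 1968, Section 4.5; Kemperman, 1974). For a prior $\pi$ on $K$ with mean $\bar q_\pi$, put $I(\pi)=\mathsf h(\bar q_\pi)-\mathbb E_\pi\mathsf h(q)$. Then $C(K)=\max_\pi I(\pi)$. Some maximizing prior has at most $|\mathcal A|$ support points, each satisfying $D(q\|\bar q_\pi)=C(K)$.

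For KL balls, $C=\delta$. For logit boxes, $\psi(\gamma)\le C\le\gamma^2/2$, where

$$\psi(u)=u\tanh u-\log\cosh u=u^2/2-O(u^4).$$

Appendix A.4 verifies these values.

## 3 ROUNDS OF SUPERVISION AND ENVELOPE CAPACITY

Fix the alphabet, the tolerance rule, and $\varepsilon\in(0,1)$.

**Theorem 1 (Exact round–query law).** *For every $\zeta>0$ there is a constant $c_\zeta$ such that, for all $n\ge1$ and $1\le r\le H$,*

$$N^*\le3n\,(r/\varepsilon)^{c_\zeta}\,e^{(C+\zeta)\lceil H/r\rceil}.\tag{3}$$

*If $H\to\infty$, $r=o(H/\log H)$, and $n\ge H\log_2|\mathcal A|$, then*

$$\log\frac{N^*}{n}=(C+o(1))\frac Hr.\tag{4}$$

*More strongly, in this regime there are a prompt distribution and a class for which every $r$-round learner with at most $ne^{(C-\zeta)H/r}$ queries has expected risk $1-o(1)$ on some task with a compliant class member and $\mathcal R=o(1)$.*

**Key argument.** For the upper bound, divide the horizon into $r$ blocks. In round $i$, follow the policies already fitted on earlier blocks. Within block $i$, sample from a slightly smoothed minimizer $\nu$ in (2), and fit any class member that respects the labels. Changing measure to this member costs about $e^{CH/r}$.

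The lower bound hides a key in each block. The compliant class member leans slightly toward that key. A block's key affects labels only if the trajectory has leaned toward all earlier keys. A query that does not know a key passes this test with probability about $e^{-CH/r}$, so each round exposes only one block.

Two requirements appear to conflict. Safety must force the student to lean, but a query must be unable to lean by following the labels it sees. We resolve this by letting the teacher lean only at a sparse set of marked positions, which changes with the prompt. There it leans so far that every compliant policy must lean too. Failure is scored only at those positions. A query sees too little of the key to pass. On a fresh prompt the student cannot locate the marks, so it must lean throughout the block. It then either fails or reaches a final block whose key no round has exposed. Appendix A gives the proof. □

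The learner is a block version of forward training (Ross & Bagnell, 2010). Its output uses one class member per block. For KL balls, the sampling distribution can simply be the teacher mixed with a little uniform noise. The hard students are also simple: for the smallest permitted $n$, they consist of a bias at each position and one threshold test per block.

**Corollary 2 (Nearly linearly many rounds).** *Let $H\log_2|\mathcal A|\le n\le H^{O(1)}$. Then $N^*$ is polynomial in $H$ if and only if $r=\Omega(H/\log H)$. For each fixed $r$, one additional round reduces $N^*$ by the factor*

$$\exp\!\left(\frac{CH}{r(r+1)}+o(H)\right).$$

Sufficiency follows from (3). If $r$ is not $\Omega(H/\log H)$, apply (4) along a subsequence on which $r=o(H/\log H)$. The last statement also follows from (4).

## 4 ALLOWING A LARGER SAFETY MARGIN

Theorem 1 uses the same tolerance for approximation and for safety. We now separate them, using logit boxes. The class has a member that is compliant at width $\gamma$. The learner competes with the certificate $\mathcal R_\Gamma$ at width $\Gamma\ge\gamma$.

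**Proposition 3 (A threshold at twice the error).** *If $\Gamma\ge2\gamma$, one round of $\lceil(2/\varepsilon)(n+\log(2/\varepsilon))\rceil$ teacher rollouts suffices for expected risk at most $\mathcal R_\Gamma+\varepsilon$. If $\gamma\le\Gamma<2\gamma$, the last assertion of Theorem 1 holds for binary actions, with $\mathcal R_\Gamma$ in place of $\mathcal R$ and $\psi(2\gamma-\Gamma)>0$ in place of $C$.*

The one-round learner searches over all policies for one whose own rollouts stay close to every consistent class member. Such a policy exists because the teacher is one. It may be as expensive to run as the teacher, which defeats the purpose of distillation. The next theorem shows that this cost cannot be avoided.

Say that a policy has *polynomial size* if a circuit, of size bounded by a fixed polynomial in $H$, samples its trajectory from the prompt to within total variation $1/H$.

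**Theorem 4 (No constant margin suffices for small students).** *Assume one-way functions secure against polynomial-size circuits. Fix binary actions, $0<\gamma\le\Gamma$, and $\alpha\in(0,1)$, and let $r\le H^{1-\alpha}$. There are a prompt distribution and a class of $2^{O(H)}$ polynomial-size policies with the following property. Every $r$-round learner that outputs a polynomial-size policy and uses at most*

$$\exp\!\left(\frac{c_0\gamma^2}{(1+\Gamma)^2}\cdot\frac Hr\right)\tag{5}$$

*queries has expected risk $1-o(1)$ on some task with a $\gamma$-compliant class member and $\mathcal R_\Gamma=o(1)$. Here $c_0>0$ is universal.*

Training time is still unlimited. The learner of Theorem 1 outputs a polynomial-size policy on this class. Hence, for bounded $\Gamma$, the logarithm of the required number of queries is $\Theta(\gamma^2H/r)$, however large $\Gamma/\gamma$ is.

**Key argument.** The prompt is an image under a one-way function. The teacher uses its small departure from the class member to encode a preimage in its actions. Safety requires tracking a hidden signal. The next block is exposed only when the current block tracks that signal *without* carrying the preimage.

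We make the signal and the encoded symbol exchangeable summands of the teacher's logit. For any rule that reads a label, the expected correlations with the two are then equal. A query that tracks an unknown signal therefore also transmits the preimage, and the next block stays hidden. A small student cannot compute the preimage. If it tracks, it enters the blocks that its queries could not reach. Appendix B proves both results. □

## 5 STATIC CERTIFICATES FOR STUDENTS OF BOUNDED SIZE

We return to certifying *every* student that fits a chosen set of contexts. Fix one prompt and let $\mathcal X=\mathcal A^m$ be the routes preceding the last decision, where $m=H-1\ge1$. The envelopes $K_h$ are now arbitrary known nonempty compact sets. We require only that those at the last decision are proper subsets of the simplex.

A student *fits* $M\subseteq\mathcal X$ if it complies at each route in $M$ and at all its prefixes. The best escape guarantee from $B$ supervised routes, in the worst case over classes, is

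$$\mathcal E_n(B)=\sup_{|\mathcal Q|\le2^n}\ \min_{|M|\le B}\ \max_{q\in\mathcal Q\text{ fitting }M}e(q).$$

An empty maximum is zero. By (1), an escape guarantee gives a risk certificate.

Compare this with a communication problem. A sender conveys one of $k$ equally likely messages by choosing a compliant policy. The receiver sees the route, and routes in $M$ count as errors. The optimal success probability, after the best choice of $B$ such routes, is

$$\mathcal S(k,B)=\min_{|M|\le B}\ \max_{q^1,\ldots,q^k\text{ compliant}}\ \frac1k\sum_{x\notin M}\max_jq^j(x).\tag{6}$$

**Theorem 5 (Certification and covert coding).** *For all integers $k\ge1$ and $n\ge22\lceil\log_2|\mathcal X|\rceil$,*

$$\tfrac12\,\mathcal E_n(2kn)\ \le\ \mathcal S(k,kn)\ \le\ 36\,\mathcal E_n(\lfloor kn/2\rfloor).\tag{7}$$

**Key argument.** A student can send itself a message through its route and violate the last envelope when it decodes that message. Some decoding region contains few supervised routes, and a short hash table lets the student avoid them. Conversely, an optimal code defines a measure that nearly dominates every compliant policy. Sampling from this measure detects large violation sets. Appendix C gives the proof. □

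**Corollary 6 (From capacity to entropy).** *Suppose all routers share a compact convex envelope $K$ of full-support distributions. Let $n$ satisfy Theorem 5, with $m^{-1}\log n\to\theta<\max_K\mathsf h$. For fixed $\varepsilon\in(0,1/36)$, the least budget $B^*$ with $\mathcal E_n(B^*)\le\varepsilon$ satisfies*

$$\lim_{m\to\infty}\frac{\log B^*}{m}=E(\theta):=\max_\pi\min\{\mathsf h(\bar q_\pi),\ \theta+I(\pi)\}.\tag{8}$$

*In particular, students of subexponential description length have exponent $E(0)=C(K)$.*

**An example.** The routers in the example of Anonymous (2026) lie in the KL ball of radius $0.01$ around probability $0.8$. Its lower endpoint is about $0.742$, giving an entropy exponent of about $0.57$ nats. Both endpoints have divergence $0.01$ from $0.8$, so the capacity is $0.01$ nats. The entropy term in (8) is maximal only when $\pi$ is concentrated at the lower endpoint, where $I(\pi)=0$. Thus the entropy law is approached only as the description-length exponent $\theta$ approaches the entropy itself.

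## 6 RELATED WORK

Foster et al. (2024) establish the optimality of offline cloning under realizability and leave its interplay with misspecification and interaction for future work. Rohatgi et al. (2025) and Liu et al. (2026) give agnostic guarantees in trajectory Hellinger distance and reverse KL. The latter obtain the same minimax guarantees online and offline under full feedback. Those bounds scale with the best trajectory-level error, which need not be small under a fixed per-token tolerance.

The closest separation is due to Sriraman et al. (2026). They compete with a clean expert using actions sampled from a corrupted one, and prove exponential offline and polynomial online complexity. Spencer et al. (2021) connect the need for interaction to misspecification and density ratios. Zhang et al. (2026) and Viano et al. (2026) identify further benefits of interaction when the expert is not representable. Theorem 1 gives a matching exponent across numbers of rounds, even when queries can react to exact labels. We know of no earlier result of this form.

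Revealing one secret per round is a standard lower-bound method in parallel optimization (Nemirovski, 1994; Balkanski & Singer, 2018). The exponential cost of changing measure is familiar from importance sampling (Chatterjee & Diaconis, 2018). Keyed token biases come from watermarking (Kirchenbauer et al., 2023), whose information rate under per-token constraints is studied by Li et al. (2026). Theorem 4 draws on publicly verifiable watermarks (Fairoze et al., 2023) and signature-based backdoors (Goldwasser et al., 2022). The additional ingredients here are the sparse marks and the exchangeable logits. They force a safe student into histories that queries cannot reach.

Static certificates are approximate teaching sets (Goldman & Kearns, 1995). Back de Luca & Fountoulakis (2026) show that certification from examples can be hard for slightly overparametrized circuits and transformers. Theorem 5 combines the sampling argument for nets (Haussler & Welzl, 1987) with the coverage view of channel coding (Barman & Fawzi, 2018).

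## 7 DISCUSSION

A uniformly accurate student class and a robustly safe teacher do not make distillation easy. The total capacity $CH$ measures how far compliant behavior can move from the available data, and each round handles an equal share. The teacher's entropy does not enter the query exponent.

**Practical steps.** The upper bound suggests refreshing data after a number of tokens of order $1/C$, and continuing student prefixes with teacher samples. For a small logit tolerance, halving the achievable width divides capacity by about four. A static certificate should account for both the tolerance and the size of the class.

These are worst-case statements. The hard teacher and failure label in Theorem 1 have exponentially long descriptions. In Theorem 4 the failure label is efficiently computable, but the teacher can invert a one-way function. The upper bound assumes that a consistent class member can be found. We do not claim that pretrained models or gradient descent exhibit these constructions. The exact exponent for $\gamma<\Gamma<2\gamma$ remains open.

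## AI USE STATEMENT

This paper and its proofs were produced by an AI system. The proofs have not been machine-checked.

## A PROOF OF THE ROUND–QUERY LAW

### A.1 Learning one block at a time

Put $\rho=1-e^{-\zeta/2}$ and $L=\log(|\mathcal A|/\rho)$. Given a label $p_h$, take a distribution $\nu$ with $D(q\|\nu)\le C$ for all $q\in K(p_h)$. Mix it with the uniform distribution, giving the latter weight $\rho$, and call the result $\nu_h$.

For $q\in K(p_h)$ and $a\sim q$, the variable $X=\log(q(a)/\nu_h(a))$ satisfies

$$X\le L,\qquad\mathbb EX\le C+\zeta/2,\qquad\mathbb EX^2\le L^2+1.$$

The last bound uses $s\log^2s\le1$ on $(0,1]$ for the negative part. Set $\lambda=\min\{1/L,\ \zeta/(2L^2+2)\}$. Since $e^u\le1+u+u^2$ for $u\le1$,

$$\mathbb Ee^{\lambda X}\le e^{\lambda(C+\zeta)}.\tag{9}$$

Split the horizon into $r$ blocks of length at most $\ell=\lceil H/r\rceil$. In round $i$, make $B$ independent queries. Each draws a prompt, follows the fitted policies on earlier blocks, and samples from $\nu_h$ in block $i$. Condition on earlier rounds, and let $P$ be the law of a query through block $i$.

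Let $V_q$ be the set of these partial trajectories on which $q$ violates an envelope within block $i$. Choose $\hat q_i\in\mathcal Q$ whose set $V=V_{\hat q_i}$ contains no sampled trajectory. The compliant member ensures that a choice exists. A union bound gives $\Pr(P(V)>s)\le2^ne^{-Bs}$. Integrating the minimum of this bound and one yields $\mathbb EP(V)\le2n/B$.

Let $\bar Q$ use the same earlier policies and then a repair of $\hat q_i$. The concatenated student violates an envelope in block $i$ with probability $\bar Q(V)$. Iterating (9) gives

$$\sum_x\bar Q(x)^{1+\lambda}P(x)^{-\lambda}\le e^{\lambda(C+\zeta)\ell}.$$

Hölder's inequality and then Jensen's inequality give

$$\mathbb E\bar Q(V)\le\mathbb E\big(e^{(C+\zeta)\ell}P(V)\big)^{\lambda/(1+\lambda)}\le\big(2ne^{(C+\zeta)\ell}/B\big)^{\lambda/(1+\lambda)}.$$

This is at most $\varepsilon/r$ for $B=\lceil2n(r/\varepsilon)^{1+1/\lambda}e^{(C+\zeta)\ell}\rceil$. Summing over blocks and applying (1) proves (3) with $c_\zeta=2+1/\lambda$. □

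### A.2 One block per round

Consider a random task with $r+1$ consecutive blocks and independent secrets $\omega_1,\ldots,\omega_{r+1}$, also independent of the rest of the task. We call it a *lock* on a fixed set $\Xi'$ of prompts if the following hold.

- Block 1 is *live*. Block $i+1$ is live exactly when block $i$ is live and *opens*.
- The labels in a live block $i$, and whether it opens, depend only on the prompt, the actions in that block, and $\omega_i$.
- Labels outside live blocks equal a fixed distribution. Labels at prompts outside $\Xi'$ do not depend on the secrets.

**Lemma 7.** *Suppose that, for each $i\le r$, a query entering live block $i$ with no information about $\omega_i$ opens it with probability at most $\beta$. Let an $r$-round learner make $N'$ queries on $\Xi'$. Except with probability $\beta\,\mathbb EN'$, its output equals a policy independent of $\omega_{r+1}$.*

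*Proof.* Run a second copy of the learner with the same randomness. In round $i$, answer its queries on $\Xi'$ as though no block after $i$ were live. By induction, its round-$i$ batch depends on the secrets only through $\omega_1,\ldots,\omega_{i-1}$. Its output is independent of $\omega_{r+1}$.

Call a round-$i$ query of this copy *early* if its block $i$ is live and opens. Let $A_i$ be the event that no previous round had an early query. On $A_i$, the two runs submit the same round-$i$ batch. The event $A_i$ and the second copy's batch are jointly independent of $\omega_i$. The first early query therefore occurs in round $i$ with probability at most $\beta\,\mathbb E[\mathbf 1_{A_i}N_i']$, where $N_i'$ counts that round's queries on $\Xi'$. Sum over $i$. Without an early query, the runs coincide. □

### A.3 Forcing the student through the lock

Let $K$ be the tolerance met by the class and $K'$ the tolerance defining the certificate.

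**Lemma 8.** *Suppose there are a prior $\pi$ on at most $|\mathcal A|$ keys $z$, full-support distributions $p^0,p^z,q^z$, scores $f_z:\mathcal A\to\mathbb R$, and $c>0$ such that*

1. *$q^z\in K(p^0)\cap K(p^z)$;*
2. *$\sum_z\pi_ze^{f_z(a)}\le1$ for every action $a$;*
3. *$\langle q,f_z\rangle\ge c$ for every $q\in K'(p^z)$.*

*Then the last assertion of Theorem 1 holds with exponent $c$ and the $K'$-certificate.*

*Proof.* Fix $0<\zeta<\min(1,c/5)$. Put $\Lambda=\max_{z,a}|f_z(a)|\ge c$ and $\eta=\zeta e^{-\Lambda}$. The first $r$ blocks have length $\ell=\lfloor(H-\sqrt H)/r\rfloor$. The last block contains the remaining steps, at least $\sqrt H$ of them. Our assumptions give $\ell=(1-o(1))H/r$ and $\ell/\log H\to\infty$.

**The task.** Prompts are uniform on a set $\Xi$ consisting of $G=\lfloor n/(H\log_2|\mathcal A|)\rfloor$ groups, each of size $\lceil He^{c\ell}\rceil$. Independently draw a key $z_{g,t}\sim\pi$ for each group and step. Independently draw a mark $\sigma_{\xi,t}\sim\operatorname{Bernoulli}(\eta)$ for each prompt and step. We omit the group and prompt subscripts when they are fixed.

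A block $I$ *passes* if

$$\sum_{t\in I}f_{z_t}(a_t)\ge(c-2\zeta)|I|.$$

A live block opens when it passes. In a live block, the teacher uses $p^{z_t}$ at marked steps and $p^0$ at unmarked steps. It uses $p^0$ in all other blocks. Set $y=1$ if some live block $I$ satisfies

$$\sum_{t\in I}\sigma_t\big(f_{z_t}(a_t)-c\big)<-\eta\zeta|I|,\tag{10}$$

and set $y=0$ otherwise.

The class has one policy for each key array, hence at most $2^n$ members. That policy uses $q^{z_t}$ in live blocks and $p^0$ elsewhere. Liveness does not depend on the marks, so this is well defined. By condition 1, the member with the true keys is compliant.

**The certificate is small.** Fix all keys and marks and any $K'$-compliant policy. Within a live block, the summands in (10) have nonnegative conditional means by condition 3. Their absolute values are at most $2\Lambda$. Azuma's inequality bounds the risk by

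$$\chi=(r+1)\exp\!\left(-\frac{\eta^2\zeta^2\min(\ell,\sqrt H)}{8\Lambda^2}\right)=o(1).$$

**The student rarely passes the last block.** Fix a group, and let $\omega_i$ contain its keys and marks in block $i$. Consider a query entering that block, live, with no information about $\omega_i$. At an unmarked step its action is independent of the current key. Condition 2 therefore gives

$$\mathbb E[e^{f_{z_t}(a_t)}\mid\text{earlier steps}]\le1+\eta e^\Lambda\le e^\zeta.$$

By Markov's inequality, Lemma 7 applies with $\beta=e^{-(c-3\zeta)\ell}$.

A policy independent of $\omega_{r+1}$ passes the last block with probability at most $e^{-(c-2\zeta)\sqrt H}$, again by condition 2. Averaging over groups, a learner with $N$ queries produces a student that passes the last block with probability at most

$$\beta N/G+e^{-(c-2\zeta)\sqrt H}.$$

**Not passing causes failure.** Draw an independent test prompt $\xi$. Rerun the learner with the same randomness, replacing the marks at $\xi$ by an independent copy. The outputs agree unless $\xi$ is queried, an event of probability at most $N/|\Xi|$.

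The rerun student's trajectory and the keys are jointly independent of the true marks at $\xi$. Condition on that trajectory and the keys. If some block does not pass, the first such block $I$ is live. Its sum in (10) has independent terms and mean less than $-2\eta\zeta|I|$. By Hoeffding's inequality, (10) holds except with probability at most $\chi$.

Combining these bounds gives

$$1-\mathbb ER(\hat q)\le\frac N{|\Xi|}+\chi+\frac{\beta N}G+e^{-(c-2\zeta)\sqrt H}.$$

This is $o(1)$ when $N\le Ge^{(c-4\zeta)\ell}$. For large $H$, that threshold exceeds $ne^{(c-5\zeta)H/r}$. Some fixed task has at least the average expected risk. Since $\zeta$ can be arbitrarily small, the lemma follows. □

### A.4 Attaining capacity

We verify the conditions of Lemma 8 with $K'=K$.

**KL balls.** Let $p^0$ be uniform, and let $\pi$ be uniform on $z\in\mathcal A$. Mix $p^0$ with the point mass at $z$ to obtain $q^z$ with $D(q^z\|p^0)=\delta$. Because $\delta<\log|\mathcal A|$, these distributions have full support. Their mean is $p^0$, so $C\ge\delta$. Taking $\nu=p$ in (2) gives the reverse inequality.

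Put $f_z=\log(q^z/p^0)$ and $c=\delta$. Condition 2 holds with equality. Let $p^z\propto q^ze^{\lambda f_z}$. As $\lambda$ increases from zero, $D(q^z\|p^z)$ increases continuously from zero to infinity. Choose $\lambda>0$ making it $\delta$. Condition 1 follows. For every $q$,

$$D(q\|p^z)=D(q\|q^z)+\delta-\lambda\big(\langle q,f_z\rangle-\delta\big),$$

which proves condition 3.

**Logit boxes.** The bound $C\le\gamma^2/2$ follows from the inequality $D(q\|p)\le\gamma^2/2$ for $q\in K_\gamma(p)$ (Anonymous, 2026, Appendix B.1). For the lower bound, choose $p$ with two groups of actions of mass $1/2$ each. The two opposite tilts by $\pm\gamma$ have mean $p$ and divergence $\psi(\gamma)$ from it.

Choose $p^0$ with $c=C(K_\gamma(p^0))$ arbitrarily close to $C$. Take a capacity-achieving prior $\pi$ on points $q^z$, with mean $\nu$, and put $f_z=\log(q^z/\nu)$. Condition 2 holds, and $\langle q^z,f_z\rangle=c$. Define

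$$p^z\propto q^z\exp\big(\gamma\operatorname{sgn}(f_z-c)\big).$$

Condition 1 is immediate. Every $q\in K_\gamma(p^z)$ has the form $q\propto q^ze^s$ with $s(a)(f_z(a)-c)\ge0$ for all $a$. Consequently,

$$\sum_aq^z(a)e^{s(a)}(f_z(a)-c)\ge\sum_aq^z(a)(f_z(a)-c)=0.$$

This is condition 3.

Lemma 8 now gives the lower bound for both rules. Since $\log r=o(H/r)$ in the stated regime, (3) gives the matching upper bound in (4). □

## B PROOFS FOR LARGER MARGINS

### B.1 The factor-two threshold

On full-support distributions, $d(q,p)=\frac12\big(\max_a\log\frac{q(a)}{p(a)}-\min_a\log\frac{q(a)}{p(a)}\big)$ is a metric. Its closed balls are the logit boxes. Set $d=\infty$ if either distribution lacks full support.

Draw the stated number of teacher rollouts. Keep the class members that are within $\gamma$ of the teacher at every observed history. Call a policy $g$ *admissible* if, for each retained $q$, a rollout of $g$ meets a history with $d(q_h,g_h)>\gamma$ with probability at most $\varepsilon/2$.

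A union bound shows that the teacher is admissible except with probability $2^ne^{-N\varepsilon/2}\le\varepsilon/2$. Output any admissible policy if one exists. The compliant member is always retained. By the triangle inequality, an admissible policy escapes the width-$2\gamma$ envelopes with probability at most $\varepsilon/2$. Equation (1) proves the first claim.

For the second claim, let $a,z\in\{-1,1\}$, let $\pi$ and $p^0$ be uniform, and put $u=2\gamma-\Gamma>0$. Take

$$q^z(a)\propto e^{\gamma za},\qquad p^z(a)\propto e^{2\gamma za},\qquad f_z(a)=uza-\log\cosh u.$$

Conditions 1 and 2 of Lemma 8 hold. Every member of $K_\Gamma(p^z)$ has $\mathbb E[za]\ge\tanh u$, so condition 3 holds with $c=\psi(u)$. □

### B.2 A lock for polynomial-size students

Let $\Phi$ be a polynomial-time function such that polynomial-size circuits invert $\Phi(s)$, for uniform $s\in\{0,1\}^\kappa$, with probability $o(1)$.

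We also use the following standard result (Guruswami & Sudan, 2000). For each fixed $\tau>0$, there is a polynomial-time encoding $\operatorname{Enc}:\{0,1\}^\kappa\to\{-1,1\}^L$ with $L\le\kappa^{O(1)}$. Given a word $w\in\{-1,1\}^L$, a polynomial-time decoder lists every $s$ with $\langle w,\operatorname{Enc}(s)\rangle\ge\tau L$.

Set

$$u_0=\frac{\gamma+\Gamma+1}{\gamma},\qquad J=\lceil100u_0^2\rceil,\qquad\tau=\frac1{16\sqrt J}.$$

Take $\kappa=\lfloor H^{\alpha'}\rfloor$, with $\alpha'>0$ small enough that $L\le H^\alpha/4$ for large $H$. Use $r+1$ blocks of length $\ell=L\lfloor H/((r+1)L)\rfloor$. Then $\ell\ge H/(4r)\ge H^\alpha/4$. Any remaining steps have uniform labels and do not affect failure.

**The task.** The prompt is $\xi=\Phi(s)$ for uniform $s$. Fix one preimage of each prompt. Let $(b_t)$ repeat its encoding throughout each block.

Each step has independent uniform secret signs $z_{t,0},\ldots,z_{t,J}$, shared by all prompts. Put $U_t=\sum_{j=1}^Jz_{t,j}$. Actions are $\pm1$. In live blocks, the class member and teacher are

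$$q_h(a)\propto e^{\gamma aU_t},\qquad p_h(a)\propto e^{\gamma a(U_t+z_{t,0}b_t)}.$$

Both are uniform elsewhere. For a block $I$, define

$$T=\sum_{t\in I}a_tU_t/J,\qquad W=\sum_{t\in I}a_tz_{t,0}b_t.$$

The block is *tracked* if $T\ge2\tau\ell$. Split $(a_tz_{t,0})_{t\in I}$ into consecutive segments of length $L$. The block is *signed* if the decoder lists a preimage of $\xi$ for some segment. By averaging over segments, $W\ge\tau\ell$ implies that the block is signed.

A block opens when it is tracked and unsigned. Failure occurs exactly when some live block is untracked.

The class is indexed by the secret signs, so it has at most $2^{(J+1)H}$ members. Each has polynomial size, since liveness requires only its signs, the decoder, and evaluation of $\Phi$. The true member is $\gamma$-compliant.

**The certificate is small.** In a live block, any $\Gamma$-compliant conditional has mean action $\tanh(\gamma U_t+v)$ for some $|v|\le\gamma+\Gamma$. Hence its conditional mean of $a_tU_t$ is at least

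$$\phi(U_t)=|U_t|\tanh(\gamma|U_t|-\gamma-\Gamma).$$

Considering $|U|\ge u_0$ and $|U|<u_0$ separately, and using $\tanh1>3/4$, gives $\phi(U)\ge\frac34|U|-\frac74u_0$. Since $\mathbb EU^2=J$ and $\mathbb EU^4\le3J^2$, Hölder's inequality gives $\mathbb E|U|\ge\sqrt{J/3}$. Therefore

$$\mathbb E\phi(U)/J\ge\frac1{4\sqrt J}=4\tau.$$

Call the secrets *typical* if $\sum_{t\in I}\phi(U_t)/J\ge3\tau\ell$ in every block. The summands lie in $[-1,1]$, so Hoeffding's inequality bounds the probability of atypical secrets by $(r+1)e^{-\tau^2\ell/2}$. For fixed typical secrets, Azuma's inequality gives the same bound on the risk of every $\Gamma$-compliant policy. Thus $\mathcal R_\Gamma=o(1)$ for a $1-o(1)$ fraction of the secrets.

**A query cannot separate the two signals.** Consider a query entering a live block with no information about that block's signs. At step $t$, the variables

$$z_{t,0}b_t,\ z_{t,1},\ldots,z_{t,J}$$

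are independent uniform signs, and the label reveals only their sum. They remain exchangeable given the past, the label, and the chosen action. It follows that

$$\mathbb E\big[a_t(U_t/J-z_{t,0}b_t)\mid\text{earlier steps}\big]=0.$$

Thus $T-W$ is a sum of martingale differences bounded by 2. Opening the block requires $T-W\ge\tau\ell$. Azuma's inequality and Lemma 7 apply with $\beta=e^{-\tau^2\ell/8}$.

A policy independent of the last block's signs tracks that block with probability at most $e^{-2\tau^2\ell}$. Suppose $N\le\exp(\tau^2H/(64r))$. Then $N\beta\le e^{-\tau^2\ell/16}$, so the learned student tracks the last block with probability $o(1)$.

**A small student cannot sign.** For any fixed secrets and any policy within the given polynomial size bound, the probability of producing a signed block is $o(1)$, uniformly over those choices. Otherwise, hardwire the secrets and the policy's sampling circuit for infinitely many $H$. Running that circuit and the decoder would invert $\Phi$ with probability bounded away from zero. The resulting size is polynomial in $\kappa$, a contradiction. This argument places no restriction on how the policy was found.

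With probability $1-o(1)$, therefore, no block is signed and the last block is untracked. The first untracked block is then live, so the student fails. Averaging supplies typical secrets on which its expected risk is $1-o(1)$.

Finally, $J\le404(1+\Gamma)^2/\gamma^2$. Hence $\tau^2/64\ge c_0\gamma^2/(1+\Gamma)^2$ for a universal $c_0$, proving Theorem 4. □

## C PROOFS FOR STATIC CERTIFICATES

In C.1 and C.2, write $s=\mathcal S(k,kn)$.

### C.1 Sampling from an optimal code

Choose $M_0$ and $q^1,\ldots,q^k$ attaining (6). Put $\mu(x)=\max_jq^j(x)$ outside $M_0$ and $\mu(x)=0$ on $M_0$. Its total mass is $ks$.

For any compliant $\bar q$, let $g=\sum_{x\notin M_0}(\bar q(x)-\mu(x))_+$. Adding $\bar q$ to the code gives total correctly decoded mass $ks+g$. Removing the message with the least decoded mass leaves at least $\frac{k}{k+1}(ks+g)$. Optimality bounds this by $ks$, so $g\le s$.

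For a student $q$, let $V_q$ be the routes on which it violates an envelope, including the last one. If $q$ fits $M_0$, applying the preceding bound to its repair gives

$$e(q)=\bar q(V_q)\le\mu(V_q)+s.$$

If $s=0$, the set $M_0$ suffices. Otherwise draw $kn$ routes from $\mu/(ks)$. Any fixed set with $\mu(V_q)>s$ is missed with probability at most $e^{-n}$. Since $2^ne^{-n}<1$, some sample hits all such sets for the given class. Adding that sample to $M_0$ proves $\mathcal E_n(2kn)\le2s$. □

### C.2 A class that evades every small certificate

Assume $s>0$, and put $w=\lceil\log_2|\mathcal X|\rceil$.

**A short list of codes.** Let $\mathcal C$ be the compact set of vectors $(\max_jq^j(x))_{x\in\mathcal X}$ arising from $k$ compliant policies. If $v\in[0,1]^{\mathcal X}$ has $\sum_xv_x\le kn/2$, then at most $kn$ coordinates exceed $1/2$. By (6),

$$\max_{\mu\in\mathcal C}\sum_x(1-v_x)\mu(x)\ge ks/2.$$

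The minimax theorem gives one point of $\operatorname{conv}\mathcal C$ satisfying this bound for every such $v$. By Carathéodory's theorem, it is a mixture of at most $|\mathcal X|+1$ codes. Fix a maximum-likelihood decoding partition $(D_j)$ for each. For every $|M|\le kn/2$, one of these codes satisfies

$$\sum_jq^j(D_j\setminus M)\ge ks/2.\tag{11}$$

**Avoiding supervised routes.** Let $b$ be the power of two in $(n/4,n/2]$. We construct a family $\mathcal F$ of at most $(w+3)4^{w+2}2^b$ sets with the following property. For every finite measure $\nu$ on $\mathcal X$ and every $T\subseteq\mathcal X$, some $F\in\mathcal F$ is disjoint from $T$ and satisfies

$$\nu(F)\ge\frac{b}{2(b+4|T|)}\,\nu(\mathcal X\setminus T).\tag{12}$$

If $b\ge|\mathcal X|$, take all subsets. Otherwise embed $\mathcal X$ in the field with $2^{w+2}$ elements. For each power of two $J$ between $b$ and $2^{w+2}$, hash into $J$ bins using the first $\log_2J$ bits of an affine map. Include every union of bins chosen from the first $b$ bins. This gives the stated count.

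Given $T$, take the least power of two $J\ge\max(b,2|T|)$ and a uniformly random affine map. Keep those of the first $b$ bins that contain no point of $T$. By pairwise independence, each $x\notin T$ is kept with probability at least $(b/J)(1-|T|/J)$. Since $J\le b+4|T|$, averaging proves (12).

**The class.** Include a student for each listed code, each nonempty decoding region $D_j$, and each $F\in\mathcal F$. It routes according to $q^j$ and violates the last envelope exactly on $D_j\cap F$. The class has at most $2^{5w+6+b}\le2^n$ members. It also contains compliant students, obtained from $F=\varnothing$.

Given $|M|\le kn/2$, choose a code satisfying (11) and put $t_j=|M\cap D_j|$. Since $\sum_j(b+4t_j)\le k(b+2n)$, some $j$ has

$$\frac{q^j(D_j\setminus M)}{b+4t_j}\ge\frac{s}{2(b+2n)}.$$

Apply (12) to $q^j$ restricted to $D_j$, with $T=M\cap D_j$. The resulting student fits $M$ and escapes with probability at least $sb/(4(b+2n))\ge s/36$. This completes Theorem 5. □

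### C.3 The routing exponent

We use the method of types, asymptotic equipartition, and Shannon's random-coding theorem (Cover & Thomas, 2006). Write $E=E(\theta)$. A point mass at a maximum-entropy element of $K$ shows that $E\ge\theta$.

**Upper bound.** Fix $\zeta>0$ and take $k=\lceil e^{m(E-\theta+3\zeta)}\rceil$. Let $\hat p_x$ be the empirical action distribution of route $x$. The set

$$M=\{x:\mathsf h(\hat p_x)\le E+\zeta\}$$

has at most $(m+1)^{|\mathcal A|}e^{m(E+\zeta)}\le kn$ elements for large $m$.

For a compliant policy $q$, let $\pi_x$ be the empirical distribution of its conditionals along $x$. Probabilities in $K$ are bounded away from zero. Azuma's inequality therefore gives, uniformly in $q$ and with $q$-probability $1-o(1)$,

$$\hat p_x=\bar q_{\pi_x}+o(1),\qquad-\tfrac1m\log q(x)=\mathbb E_{\pi_x}\mathsf h+o(1).$$

For such a route outside $M$, we have $\mathsf h(\bar q_{\pi_x})>E$. The definition of $E$ forces $I(\pi_x)\le E-\theta$. Thus

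$$q(x)\le e^{m(E-\theta+\zeta)}e^{-m\mathsf h(\hat p_x)}.$$

Since $\sum_xe^{-m\mathsf h(\hat p_x)}\le(m+1)^{|\mathcal A|}$, every $k$-message code has success probability at most $o(1)+(m+1)^{|\mathcal A|}e^{-2\zeta m}$ outside $M$. Theorem 5 gives $B^*\le2kn$ for large $m$.

**Lower bound.** If $E>\theta$, choose a finitely supported maximizing prior $\pi$, which exists by Carathéodory's theorem. Take $k=\lceil e^{m(E-\theta-\zeta)}\rceil$ with $0<\zeta<E-\theta$. This rate is below $I(\pi)$. A random code with independent letters from $\pi$ therefore has average success probability $1-o(1)$.

Its average output law is $\bar q_\pi^{\otimes m}$. Because $kn\le e^{m(\mathsf h(\bar q_\pi)-\zeta/2)}$ for large $m$, every set of $kn$ routes has mass $o(1)$ under this law. Hence $\mathcal S(k,kn)\to1$.

If $E=\theta$, the same conclusion holds with $k=1$ and a maximum-entropy router, since $\theta<\max_K\mathsf h$. In either case, Theorem 5 and $\varepsilon<1/36$ give $B^*>\lfloor kn/2\rfloor$ for large $m$. Letting $\zeta$ tend to zero proves (8). □
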